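\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Error Decomposition for the\\
Wiener-Space Cubature Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-discrete Gaussian filter must carry a mean and a covariance through
a stochastic differential equation (SDE) from one observation to the next. The
Wiener-space cubature Kalman filter (WSC-KF) of Snow, Waxman and Levine does so
by solving ordinary differential equations (ODEs) along cubature paths of degree
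$m$. Their main theorem bounds the error of both moments, over one predict step
of length $\tau$, by the spatial cubature error plus $O(\tau^{(m+1)/2})$. We
give a short proof from basic It\^o calculus, quoting no Taylor remainder
estimate and no cubature error bound. The Taylor remainders of successive orders
obey a linear recursion of the same form for the SDE and for the ODEs, so one
induction bounds them all. We assume that the Stratonovich vector fields are
$C^{m+1}$ and globally Lipschitz, and that the paths have length
$O(\sqrt\tau)$, as they do under the usual Brownian rescaling. The original
hypothesis that the derivatives of the fields grow polynomially is not needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In continuous-discrete filtering, a state that evolves by an SDE is estimated
from noisy measurements taken at isolated times. Gaussian filters keep only a
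mean and a covariance, so their accuracy depends on how well these moments are
predicted between measurements. The cubature Kalman filter \cite{AHH} represents
the current Gaussian by weighted nodes and advances each node by an
It\^o--Taylor step. The WSC-KF of Snow, Waxman and Levine \cite{SWL} advances
each node along the deterministic cubature paths of Lyons and Victoir \cite{LV}.
Its main guarantee \cite[Theorem~2]{SWL} is that, for sufficiently regular
vector fields and a rescaled formula of degree $m$, the paths contribute
$O(\tau^{(m+1)/2})$ to the error of either moment in a step of length $\tau$.

The existing proof has two layers. The first is the one-step estimate of
\cite[Proposition~3.2]{LV}, which rests on the stochastic Taylor formula
\cite{KP}. There the remainder is written as a sum of iterated Stratonovich
integrals with random integrands, each summand is estimated, and a second
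expansion and estimate are made for the ODEs; detailed accounts, in more general
settings, are given in \cite{BT,LO}. The resulting bound involves suprema of
iterated derivatives of the test function, which may be infinite for the linear
and quadratic functions that a Gaussian filter needs. One remedy is the theory
of weighted spaces in \cite{DTV}. The second layer, in \cite{SWL}, instead
carries polynomial growth bounds through the remainder, and then treats the
within-node and between-node covariances separately.

We replace both layers by a direct argument. Its main features are:
\begin{enumerate}
\item \textit{One induction for the SDE and the ODEs.} The remainder of order
$n$ is a time integral of a remainder of order $n-2$, plus integrals of
remainders of order $n-1$ against the driving path. These two kinds of integral
gain factors $\tau$ and $\sqrt\tau$, whether the path is Brownian or a cubature
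path. This gives the rate without expanding any remainder into iterated
integrals (Lemma~\ref{lem:rem}).
\item \textit{No growth estimates for derivatives.} We run the induction on
compactly supported functions. The part of a test function away from the initial
point is negligible, because the state moves by $O(\sqrt\tau)$ in every $L^p$.
This removes a hypothesis of \cite{SWL}.
\item \textit{Covariance from raw moments.} We average over the nodes before
centering, so the covariance bound follows from a single identity.
\end{enumerate}

The strategy of approximating by iterated integrals and cancelling their
expectations is due to Lyons and Victoir. The Taylor polynomial and, for smooth
data, the size of its remainder are classical \cite{KP,LV}, as is the use of
It\^o conversion and the It\^o isometry to estimate it. A common expansion for
all continuous semimartingale drivers appears in \cite[Theorem~15]{LO}, with the
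estimate proved for Brownian motion. Working with remainders as objects in their
own right is in the spirit of controlled paths \cite{Gub}, and the recursion
from $n$ to $n-2$ and $n-1$ defines the norms used in \cite{BMZ}. Cutoffs are a
standard device; in particular, \cite[Remark~3.2]{BT} notes that bounded support
makes the cubature constants finite. Our contribution is the shorter proof and
the weaker hypothesis that comes with it.

Section~\ref{sec:filt} describes the prediction problem, and
Section~\ref{sec:cub} the two cubature rules. Section~\ref{sec:wsckf} states the
theorem and compares the proofs. Section~\ref{sec:ex} shows by example that the
scaling of the paths cannot be left unrestricted. The complete proof is in
Appendices~\ref{ap:supp} and~\ref{ap:main}.

\section{Continuous-Discrete Nonlinear Filtering}
\label{sec:filt}

This section fixes the model and the quantities to be approximated, largely in
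the notation of \cite{SWL}. We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_F$ for the Frobenius norm, and $v^{\otimes2}=vv^\top$.

\subsection{System Dynamics Model}

Let $W$ be a standard Brownian motion in $\R^{d_b}$. The state
$x_t\in\R^{d_x}$ solves the Stratonovich equation
\begin{equation}
\label{eq:sde}
\dd x_t=V_0(x_t)\,\dd t+\sum_{a=1}^{d_b}V_a(x_t)\circ\dd W^a_t .
\end{equation}
As in \cite{SWL}, any time dependence is absorbed into the state. A vector field
acts on a function $g$ by $V_ag=\langle\nabla g,V_a\rangle$. An integer $m\ge1$
and a horizon $\tau_0>0$ are fixed throughout.

\begin{assumption}[Smoothness]
\label{as:smooth}
The fields $V_0,\dots,V_{d_b}$ are of class $C^{m+1}$ and globally Lipschitz.
\end{assumption}

This is \cite[Assumption~1]{SWL} without its polynomial growth condition.

\subsection{Prediction Targets}

Let $\tau=t_k-t_{k-1}\in(0,\tau_0]$ be the time between two observations, and
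let $\hat\pi_{k-1}$ be the fixed Gaussian held by the filter at time $t_{k-1}$.
Put $\mu(x)=\E[x_\tau\mid x_0=x]$ and
$\Sigma(x)=\mathrm{Cov}(x_\tau\mid x_0=x)$. An exact predict step would return
\begin{equation}
\label{eq:targets}
x_{k|k-1}=\int\mu\,\dd\hat\pi_{k-1},\qquad
\Sigma_{k|k-1}=\int\bigl[\Sigma+(\mu-x_{k|k-1})^{\otimes2}\bigr]\,\dd\hat\pi_{k-1}.
\end{equation}
The theorem concerns these two quantities only, so we need neither the
observation model nor the update step.

\section{Gaussian and Wiener Space Cubature}
\label{sec:cub}

The filter approximates \eqref{eq:targets} with one rule for the initial state
and another for the noise.

\subsection{Spatial Cubature}

A spatial rule replaces $\hat\pi_{k-1}$ by
$\sum_{i=1}^{N_s}c_i\delta_{\zeta_i}$, with nodes and weights chosen to
integrate polynomials up to some degree exactly. It does not depend on $\tau$.
We use only that $\sum_ic_i=1$; the weights may have either sign.

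\subsection{Wiener Space Cubature}

\textbf{Iterated Integrals.} Consider words $\alpha=(a_1,\dots,a_\ell)$ in the
letters $0,\dots,d_b$. Give the letter $0$ weight two and every other letter
weight one, and let $\A_n$ be the set of words of total weight at most $n$. If
$Z$ is $W$ or a continuous path of bounded variation in $\R^{d_b}$, set
$Z^0_t=t$ and
\[
I^Z_\emptyset(t)=1,\qquad
I^Z_{(\alpha,a)}(t)=\int_0^tI^Z_\alpha(s)\circ\dd Z^a_s .
\]
For an integrator of bounded variation, both $\circ\,\dd Z^a$ and $\dd Z^a$
denote the Stieltjes integral.

\begin{definition}[Cubature Formula \cite{LV}]
\label{def:cub}
Continuous paths $w_1,\dots,w_{N_c}:[0,\tau]\to\R^{d_b}$ of bounded variation,
with positive weights $\lambda_j$ summing to one, form a cubature formula of
degree $m$ at time $\tau$ if
\begin{equation}
\label{eq:match}
\E\,I^W_\alpha(\tau)=\sum_{j=1}^{N_c}\lambda_jI^{w_j}_\alpha(\tau)
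\qquad\text{for all }\alpha\in\A_m .
\end{equation}
\end{definition}

\textbf{Path Scaling.} A bound that is uniform in $\tau$ involves one formula
for each $\tau$. The convention of \cite{LV} is to fix a formula $\{\omega_j\}$
at time $1$ and take $w_j(t)=\sqrt\tau\,\omega_j(t/\tau)$. The statement of
\cite[Theorem~2]{SWL} leaves this convention implicit: that paper changes the
interval length by this rescaling (its footnote~6), and its proof invokes the
estimate of \cite{LV} for rescaled paths. We need only the following consequence
of the convention.

\begin{assumption}[Path Length]
\label{as:len}
There is a constant $\Lambda\ge1$ such that, for every $\tau\in(0,\tau_0]$, each
component of each path $w_j$ used at time $\tau$ has total variation at most
$\Lambda\sqrt\tau$.
\end{assumption}

\textbf{Weak Approximation.} Let $\Phi_{t,\zeta}(w)$ be the value at time $t$ of
the solution of the ODE obtained from \eqref{eq:sde} by replacing $W$ with $w$,
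started at $\zeta$.

\begin{proposition}[One-Step Weak Error]
\label{prop:weak}
Let the cubature formulas have degree $m$, and let Assumptions~\ref{as:smooth}
and~\ref{as:len} hold. Let $\zeta\in\R^{d_x}$, and let
$\psi\in C^{m+2}(\R^{d_x})$ be bounded in absolute value by a polynomial. Then
there is a constant $C$ such that, for all $\tau\in(0,\tau_0]$,
\[
\Bigl|\E[\psi(x_\tau)\mid x_0=\zeta]
-\sum_{j=1}^{N_c}\lambda_j\psi\bigl(\Phi_{\tau,\zeta}(w_j)\bigr)\Bigr|
\le C\tau^{(m+1)/2}.
\]
\end{proposition}

This contains Proposition~1 and Lemma~5 of \cite{SWL}. It is proved in
Appendix~\ref{ap:supp}, independently of both.

\section{Wiener-Space Cubature Kalman Filter}
\label{sec:wsckf}

We now recall the predict step of \cite{SWL} and state its error bound.

\subsection{WSC-KF Predict Step}

Every node is transported along every path, giving the points
$x_{i,j}=\Phi_{\tau,\zeta_i}(w_j)$. The predicted moments are
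\begin{equation}
\label{eq:pred}
\bar x_{k|k-1}=\sum_{i,j}c_i\lambda_j\,x_{i,j},\qquad
P_{k|k-1}=\sum_{i,j}c_i\lambda_j\,(x_{i,j}-\bar x_{k|k-1})^{\otimes2}.
\end{equation}

\subsection{WSC-KF Analysis}

\textbf{Spatial Errors.} Applying the spatial rule to \eqref{eq:targets}, while
keeping the exact dynamics, gives
\[
\tilde x_{k|k-1}=\sum_ic_i\,\mu(\zeta_i),\qquad
\tilde\Sigma_{k|k-1}
=\sum_ic_i\bigl[\Sigma(\zeta_i)+(\mu(\zeta_i)-\tilde x_{k|k-1})^{\otimes2}\bigr].
\]
Following \cite[Specification~1]{SWL}, define
\[
\varepsilon_{N_s,x}=\|\tilde x_{k|k-1}-x_{k|k-1}\|,\qquad
\varepsilon_{N_s,\Sigma}=\|\tilde\Sigma_{k|k-1}-\Sigma_{k|k-1}\|_F .
\]

\begin{theorem}[WSC-KF Error Decomposition]
\label{thm:main}
Fix $\hat\pi_{k-1}$ and its spatial rule. Let the Wiener cubature formulas have
degree $m$, and let Assumptions~\ref{as:smooth} and~\ref{as:len} hold. Then
there are constants $C_x$ and $C_\Sigma$ such that, for all $\tau\in(0,\tau_0]$,
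\begin{align*}
\|\bar x_{k|k-1}-x_{k|k-1}\|&\le\varepsilon_{N_s,x}+C_x\,\tau^{(m+1)/2},\\
\|P_{k|k-1}-\Sigma_{k|k-1}\|_F&\le\varepsilon_{N_s,\Sigma}+C_\Sigma\,\tau^{(m+1)/2}.
\end{align*}
\end{theorem}

This is \cite[Theorem~2]{SWL}, with the growth hypothesis removed and the path
scaling made explicit. Appendix~\ref{ap:main} deduces it from
Proposition~\ref{prop:weak}.

\subsection{Discussion. Comparison of the Proofs.}

The classical argument first identifies the remainder as a sum over the words
just outside $\A_m$. It then bounds a general iterated Stratonovich integral
with a random integrand, by an induction that splits into cases according to the
last two letters and needs a separate correction at the innermost integral (see
the proof of \cite[Corollary~18]{LO}). The ODE remainder is estimated
separately.

Here we sum over words \emph{before} converting to It\^o form. The corrections
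then add up to the generator, just as they do in It\^o's formula, and subtraction
gives the closed recursion \eqref{eq:rec}. This recursion replaces the remainder
formula, the case analysis and the second Taylor estimate. The cutoff and the
identity \eqref{eq:cov} replace the growth bounds and the nodewise covariance
estimates of \cite{SWL}. Beyond the rules of It\^o calculus and Gronwall's
inequality, the one result we quote is the textbook existence and moment bound
for SDEs of linear growth. The proof in \cite{SWL} also uses a bound of this
kind.

\section{An Example with Unscaled Paths}
\label{sec:ex}

If the formula at each $\tau$ is allowed to be arbitrary, the conclusion of
Theorem~\ref{thm:main} can fail even for linear fields. So some scaling
convention must be part of any statement of the theorem.

Take the scalar equation $\dd x_t=x_t\circ\dd W_t$, with $m=3$ and $\tau<1$. Use
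the paths $0$, $t/\tau$ and $-t/\tau$, with weights $1-\tau$, $\tau/2$ and
$\tau/2$. Both sides of \eqref{eq:match} equal $\tau$ for the word $(0)$ and
$\tau/2$ for $(1,1)$, and they vanish by symmetry for the other nonempty words
of $\A_3$. Hence this is a formula of degree $3$.

Let $\hat\pi_{k-1}$ have mean $1$, and let the spatial rule be exact for linear
functions. Since $\mu(x)=xe^{\tau/2}$, we have $\varepsilon_{N_s,x}=0$. However,
\[
\bar x_{k|k-1}-x_{k|k-1}=1-\tau+\tau\cosh1-e^{\tau/2}
=\bigl(\cosh1-\tfrac32\bigr)\tau+O(\tau^2),
\]
which is not $O(\tau^2)$ because $\cosh 1>3/2$.

\section{Conclusion}

For $C^{m+1}$ globally Lipschitz vector fields and degree-$m$ cubature paths of
length $O(\sqrt\tau)$, the one-step error decomposition of the WSC-KF follows
from a linear recursion for Taylor remainders, a cutoff, and the raw-moment
formula for a covariance. The recursion treats the SDE and the cubature ODEs
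together, and no growth condition on higher derivatives enters.

\appendix

\section{Supporting Results}
\label{ap:supp}

Assumptions~\ref{as:smooth} and~\ref{as:len} are in force. Fix
$\zeta\in\R^{d_x}$. A \emph{driver} $Z$ is either $W$ or one of the paths $w_j$,
and $X$ denotes the solution of \eqref{eq:sde} driven by $Z$ and started at
$\zeta$. Sums over $a$ and $b$ run from $1$ to $d_b$. Set
\[
L=V_0+\frac\kappa2\sum_aV_aV_a,\qquad
\kappa=\begin{cases}1,&Z=W,\\0,&Z=w_j,\end{cases}\qquad
\|H\|_*=\sup_{t\le\tau}\bigl(\E H_t^2\bigr)^{1/2}.
\]
Constants in $O(\cdot)$ are independent of $\tau\in(0,\tau_0]$ and of the
driver. We use three standard facts, each valid for every driver.

\medskip\noindent
\textbf{Chain Rule.} For $g\in C^2$, It\^o's formula or the ordinary chain rule
gives
\begin{equation}
\label{eq:ito}
g(X_t)=g(\zeta)+\int_0^tLg(X_s)\,\dd s+\sum_a\int_0^tV_ag(X_s)\,\dd Z^a_s .
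\end{equation}

\noindent
\textbf{Integration.} For a continuous adapted process $H$,
\begin{equation}
\label{eq:gain}
\Bigl\|\int_0^\cdot H\,\dd s\Bigr\|_*\le\tau\|H\|_*,\qquad
\Bigl\|\int_0^\cdot H\,\dd Z^a\Bigr\|_*\le\Lambda\sqrt\tau\,\|H\|_* .
\end{equation}
For $\dd W^a$ this follows from the It\^o isometry. For $\dd s$ and $\dd w_j^a$
it follows from Minkowski's inequality and Assumption~\ref{as:len}.

\medskip\noindent
\textbf{Displacement.} For every $p\ge2$,
\begin{equation}
\label{eq:disp}
\E\|X_\tau-\zeta\|^p=O(\tau^{p/2}).
\end{equation}
Indeed, an It\^o equation with locally Lipschitz coefficients of linear growth
has a unique global solution, and
$\E\|X_t-\zeta\|^p\le C(1+\|\zeta\|^p)\,t^{p/2}$ for $t\le\tau_0$
\cite[Secs.~2.3--2.4]{Mao}. This applies to $Z=W$: the It\^o drift
$V_0+\frac12\sum_a(DV_a)V_a$ is $C^1$, and it has linear growth because each
$DV_a$ is bounded. For $Z=w_j$, choose $K$ so that all the fields are bounded in
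norm by $K(1+\|x-\zeta\|)$. Gronwall's inequality gives
$1+\|X_\tau-\zeta\|\le\exp\bigl(K(\tau+d_b\Lambda\sqrt\tau)\bigr)=1+O(\sqrt\tau)$.

\medskip
We now define the Taylor polynomials $T_ng=T^Z_ng$ recursively. Put $T_ng=0$ for
$n<0$. For $0\le n\le m$ and $g\in C^{n+2}$, the functions
$V_0g,\dots,V_{d_b}g$ are $C^{n+1}$, and we put
\begin{equation}
\label{eq:T}
T_ng(t)=g(\zeta)+\int_0^tT_{n-2}(V_0g)\,\dd s
+\sum_a\int_0^tT_{n-1}(V_ag)\circ\dd Z^a .
\end{equation}
By induction, $T_ng$ is linear in $g$, and it is a linear combination of the
$I^Z_\alpha$, $\alpha\in\A_n$, with coefficients that do not depend on $Z$. Thus
\eqref{eq:match} gives
\begin{equation}
\label{eq:exact}
\E\,T^W_mg(\tau)=\sum_j\lambda_j\,T^{w_j}_mg(\tau).
\end{equation}

\begin{lemma}[Remainder Bound for Every Driver]
\label{lem:rem}
Let $-2\le n\le m$, and let $g\in C^{n+2}$ have compact support. Then the
remainder $R_ng=g(X)-T_ng$ satisfies $\|R_ng\|_*=O(\tau^{(n+1)/2})$.
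\end{lemma}

\begin{proof}
We use induction on $n$. For $n=-2$ and $n=-1$, the process $R_ng=g(X)$ is
bounded by $\sup|g|$. This suffices, since the exponent $(n+1)/2$ is nonpositive
and $\tau\le\tau_0$.

Let $n\ge0$. We first write \eqref{eq:T} in It\^o form. When $Z=W$, the
martingale part of $T_{n-1}(V_ag)$ is $\sum_b\int T_{n-2}(V_bV_ag)\,\dd W^b$, by
\eqref{eq:T} at order $n-1$; for $n=0$ both are zero. So the $a$-th Stratonovich
integral in \eqref{eq:T} exceeds the It\^o integral by
$\frac12\int T_{n-2}(V_aV_ag)\,\dd s$. When $Z=w_j$ there is no correction. In
both cases, linearity of $T_{n-2}$ yields
\[
T_ng(t)=g(\zeta)+\int_0^tT_{n-2}(Lg)\,\dd s
+\sum_a\int_0^tT_{n-1}(V_ag)\,\dd Z^a .
\]
Subtracting this from \eqref{eq:ito} gives
\begin{equation}
\label{eq:rec}
R_ng(t)=\int_0^tR_{n-2}(Lg)\,\dd s+\sum_a\int_0^tR_{n-1}(V_ag)\,\dd Z^a .
\end{equation}
The functions $Lg\in C^n$ and $V_ag\in C^{n+1}$ have compact support. By
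\eqref{eq:gain} and the induction hypothesis,
\[
\|R_ng\|_*\le\tau\cdot O(\tau^{(n-1)/2})+\Lambda\sqrt\tau\cdot O(\tau^{n/2})
=O(\tau^{(n+1)/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let $g=\chi\psi$, where $\chi$ is smooth, compactly supported, and equal to $1$
on the unit ball about $\zeta$. The difference $\psi-g$ vanishes on this ball
and grows at most polynomially. Hence $|\psi(x)-g(x)|\le C\|x-\zeta\|^p$ for all
$x$, with some $C$ and some $p\ge m+1$. By \eqref{eq:disp} and
Lemma~\ref{lem:rem}, for every driver,
\[
\E\bigl|\psi(X_\tau)-T_mg(\tau)\bigr|
\le C\,\E\|X_\tau-\zeta\|^p+\|R_mg\|_*=O(\tau^{(m+1)/2}).
\]
Apply this to $Z=W$, and average it over $Z=w_j$ with the weights $\lambda_j$.
The two quantities compared in the proposition then lie within
$O(\tau^{(m+1)/2})$ of the two equal sides of \eqref{eq:exact}.
\end{proof}

\section{Main Result Proof}
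\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Drop the subscript $k|k-1$ from $\bar x$, $\tilde x$, $P$ and $\tilde\Sigma$. By
the triangle inequality and the definition of the spatial errors, it suffices to
show that $\bar x-\tilde x$ and $P-\tilde\Sigma$ are $O(\tau^{(m+1)/2})$.

\smallskip\noindent
\textit{Mean Bound.} Apply Proposition~\ref{prop:weak} to each coordinate
function at each of the finitely many nodes $\zeta_i$, and sum with the weights
$c_i$. This gives $\bar x-\tilde x=O(\tau^{(m+1)/2})$.

\smallskip\noindent
\textit{Covariance Bound.} The same argument, applied to products of two
coordinates, shows that the raw second moments
\[
\bar M=\sum_{i,j}c_i\lambda_j\,x_{i,j}^{\otimes2},\qquad
\tilde M=\sum_ic_i\,\E[x_\tau^{\otimes2}\mid x_0=\zeta_i]
\]
differ by $O(\tau^{(m+1)/2})$. Since the weights sum to one,
$P=\bar M-\bar x^{\otimes2}$ and $\tilde\Sigma=\tilde M-\tilde x^{\otimes2}$.
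Therefore
\begin{equation}
\label{eq:cov}
P-\tilde\Sigma=(\bar M-\tilde M)-(\bar x-\tilde x)\,\bar x^\top
-\tilde x\,(\bar x-\tilde x)^\top .
\end{equation}
By \eqref{eq:disp}, $\bar x$ and $\tilde x$ are bounded for
$\tau\in(0,\tau_0]$. So all three terms on the right are $O(\tau^{(m+1)/2})$.
\end{proof}

\end{document}
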